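# Hierarchical Convex Optimization by Trapping Neighborhoods — A Short Convergence Proof for the Hybrid Steepest Descent Method with Proximal Splitting Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamada and Yamagishi showed that the hybrid steepest descent method, driven by a Douglas–Rachford operator, minimizes a smooth convex function over the solution set of a nonsmooth composite convex problem. Their proof quotes a convergence theorem of Ogura and Yamada for its analytic part. We give a short proof that includes this part and uses only textbook convex analysis. A small step maps each closed $\varepsilon$-neighborhood of the solution set into its interior, and nonexpansiveness turns this into a descent inequality on the whole space. No separate proof of boundedness or asymptotic regularity of the iterates is needed, and the step sizes need not be square summable. The same inequality gives their other three convergence theorems.

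**Key words:** hierarchical convex optimization, hybrid steepest descent method, Douglas–Rachford splitting, nonexpansive operator

## 1 Introduction

Let $\mathcal X,\mathcal K$ be real Hilbert spaces, let $f\in\Gamma_0(\mathcal X)$ and $g\in\Gamma_0(\mathcal K)$ be proper lower semicontinuous convex functions, and let $A:\mathcal X\to\mathcal K$ be bounded and linear. The function $f+g\circ A$ often has many minimizers. Hierarchical convex optimization chooses among them by a second convex criterion $\Psi:\mathcal X\to\mathbb R$:

$$\text{find a point of }\ \Omega:=\operatorname*{argmin}_{x\in\mathcal S_p}\Psi(x),\qquad \mathcal S_p:=\operatorname*{argmin}_{x\in\mathcal X}\,[f(x)+g(Ax)].\tag{1}$$

As in [1], we assume throughout that $\Omega\ne\varnothing$, that $\Psi$ has a Lipschitzian gradient, and that

$$0\in\operatorname{sri}(\operatorname{dom}g-A\operatorname{dom}f),\tag{2}$$

where sri is the strong relative interior.

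Yamada and Yamagishi [1] write $\mathcal S_p=\Xi(\operatorname{Fix}T)$, with $T$ a nonexpansive splitting operator on a space $\mathcal H$ and $\Xi$ linear. They minimize $\Theta=\Psi\circ\Xi$ over $\operatorname{Fix}T$ by the hybrid steepest descent method (HSDM) [2]:

$$z_{n+1}=U_{\lambda_{n+1}}z_n,\qquad U_\lambda:=(\mathrm I-\lambda\nabla\Theta)\circ S,\qquad S:=(1-\alpha)\mathrm I+\alpha T.\tag{3}$$

Their main theorem, [1, Theorem 15], treats a Douglas–Rachford splitting (DRS) operator with step sizes in $\ell^2_+\setminus\ell^1_+$. All our results assume only

$$\lambda_n\ge0,\qquad\lambda_n\to0,\qquad\textstyle\sum_n\lambda_n=\infty.\tag{4}$$

The difficulty is that $\Theta$ is not strongly convex and the iterates are infeasible. Hence $U_\lambda$ need not be a contraction, and $\Theta(z_n)$ may lie below the optimal value. Earlier work meets this difficulty in three ways.

(a) (Bounded fixed point sets) Ogura and Yamada analyzed the HSDM for asymptotically shrinking operators [3], and then for operators with bounded fixed point set [4]. This is the closest earlier work, and [1] quotes it without proof as Fact 12(II). It also covers paramonotone variational inequalities, which (1) does not need and which we do not treat.

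(b) (Quasi-shrinking operators) The theory in [5], see also [6], measures the progress of the iterates toward $\operatorname{Fix}T$ by an auxiliary modulus. Its recent application in [7] assumes that both the fixed point set and the iterates are bounded.

(c) (Diagonal methods) Cabot [8], Solodov [9], and Latafat, Themelis, Villa and Patrinos [10] analyze other iterations through quasi-descent inequalities along the sequence. From this line of work we take the hypotheses of a bounded solution set and slowly vanishing parameters, and the use of the distance to the solution set.

Our aim is to replace the asymptotic analysis of the sequence by one inequality for the operator $U_\lambda$, namely (8) below. Section 2 states it. Section 3 deduces the main theorem (Theorem 5) and its companions, and Section 4 revisits the two applications in [1]. **The whole proof of the main theorem consists of Appendix A, Corollary 4 and Appendix B.** The other appendices concern additional results.

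## 2 Preliminary

### 2.1 Selected Elements of Convex Analysis

We write $d_C$ and $P_C$ for the distance to and the projection onto a nonempty closed convex set $C$. For $h\in\Gamma_0(\mathcal H)$, let $R_h:=2\operatorname{prox}_h-\mathrm I$.

**Fact 1** (See [11, Chapters 4, 12, 16 and 18])

(a) We have $p=\operatorname{prox}_h z$ if and only if $z-p\in\partial h(p)$. The operator $\operatorname{prox}_h$ is firmly nonexpansive, so $R_h$ is nonexpansive.

(b) (Sum rule) Under (2), $\partial(f+g\circ A)=\partial f+A^*\circ\partial g\circ A$.

(c) (Baillon–Haddad) If $\Theta:\mathcal H\to\mathbb R$ is convex with $\kappa$-Lipschitzian gradient, then $\mathrm I-\lambda\nabla\Theta$ is nonexpansive for $0\le\lambda\le2/\kappa$.

(d) If $T$ is nonexpansive and $\alpha\in(0,1)$, then $S$ in (3) is nonexpansive and $\operatorname{Fix}S=\operatorname{Fix}T$ is closed and convex. With $\rho=(1-\alpha)/\alpha$,

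$$\|Sz-p\|^2\le\|z-p\|^2-\rho\|z-Sz\|^2\qquad(z\in\mathcal H,\ p\in\operatorname{Fix}S).\tag{5}$$

Let $\mathcal Z:=\{(x,u)\mid -A^*u\in\partial f(x),\ u\in\partial g(Ax)\}$ be the set of Kuhn–Tucker pairs. Fact 1(b) gives

$$x\in\mathcal S_p\iff(x,u)\in\mathcal Z\ \text{ for some }u\in\mathcal K.\tag{6}$$

Only Sections 3.2 and 3.3 use the classical refinement

$$\mathcal Z=\mathcal S_p\times\partial v(0),\qquad v(y):=\inf_x\,[f(x)+g(Ax+y)].\tag{7}$$

To see it, note that $(x,u)\in\mathcal Z$ means $f(x')+g(y')-\langle u,y'-Ax'\rangle\ge f(x)+g(Ax)$ for all $x',y'$. Equivalently, $v(y)-\langle u,y\rangle\ge f(x)+g(Ax)$ for all $y$. Since $f(x)+g(Ax)\ge v(0)\in\mathbb R$, this holds exactly when $x\in\mathcal S_p$ and $u\in\partial v(0)$.

### 2.2 Hybrid Steepest Descent Method

**Proposition 2 (Trapping Neighborhoods)** *Let $\dim\mathcal H<\infty$, let $T:\mathcal H\to\mathcal H$ be nonexpansive, and let $\alpha\in(0,1)$. Let $\Theta:\mathcal H\to\mathbb R$ be convex with Lipschitzian gradient, and suppose that $C:=\operatorname{argmin}_{\operatorname{Fix}T}\Theta$ is nonempty and bounded. Then for every $\varepsilon>0$ there are $c,\mu>0$ such that*

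$$d_C(U_\lambda z)\le\max\{d_C(z),\varepsilon\}-c\lambda\qquad(z\in\mathcal H,\ 0\le\lambda\le\mu).\tag{8}$$

*Consequently, under (4), every sequence (3) satisfies $d_C(z_n)\to0$.*

**Remark 3 (Idea Behind Proposition 2)**

(a) Take a point at distance $\varepsilon$ from $C$. If it is not a fixed point, $S$ brings it closer to $C$. If it is a fixed point, it is feasible but not optimal, so a small gradient step brings it closer.

(b) The point $U_\lambda z$ is affine in $\lambda$. The compactness argument of Dini's theorem therefore gives a uniform gain $c\lambda$.

(c) Nonexpansiveness passes this gain on to all points farther away. Controlling a nonexpansive operator at infinity from a bounded set is in the spirit of [3, 4]. Here we do so for the full step $U_\lambda$ and for arbitrarily small neighborhoods of $C$, which yields convergence directly.

(See Appendix A for the proof.)

## 3 Hierarchical Convex Optimization with Proximal Splitting Operators

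Proposition 2 applies to (1) in the following form.

**Corollary 4** *Let $\dim\mathcal H<\infty$, let $T:\mathcal H\to\mathcal H$ be nonexpansive, and let $\Xi:\mathcal H\to\mathcal X$ be linear with $\Xi(\operatorname{Fix}T)=\mathcal S_p$. Suppose that $C:=\operatorname{Fix}T\cap\Xi^{-1}(\Omega)$ is bounded. Then, for $\alpha\in(0,1)$ and $\Theta=\Psi\circ\Xi$, the iteration (3)–(4) satisfies $d_\Omega(\Xi z_n)\to0$ and $d_\Omega(\Xi Sz_n)\to0$.*

*Proof.* The function $\Theta$ is convex with Lipschitzian gradient $\Xi^*\circ\nabla\Psi\circ\Xi$, and $C=\operatorname{argmin}_{\operatorname{Fix}T}\Theta\ne\varnothing$. Hence $d_C(z_n)\to0$. Finally, $d_\Omega(\Xi z)\le\|\Xi\|\,d_C(z)$ and $d_C(Sz)\le d_C(z)$ for all $z$. ∎

### 3.1 Plugging DRS Operators into the HSDM

Let $L:=(\mathrm I+AA^*)^{-1}$. The DRS operator of Type I acts on $\mathcal X\times\mathcal K$ by

$$T_{\rm I}(x,y):=\big(R_f(2p-x),\ R_g(2Ap-y)\big),\qquad p:=x-A^*L(Ax-y).$$

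**Theorem 5 (Main Theorem; [1, Theorem 15] with Step Sizes (4))** *Suppose that $\dim(\mathcal X\times\mathcal K)<\infty$ and that $\operatorname{Fix}T_{\rm I}$ is bounded. Let $\alpha\in(0,1)$ and let $(\lambda_n)$ satisfy (4). For any $(x_0,y_0)$, the iteration*

$$\left[\begin{array}{l}(x_{n+1/2},y_{n+1/2})=(1-\alpha)(x_n,y_n)+\alpha T_{\rm I}(x_n,y_n)\\[2pt] x^\star_{n+1}=x_{n+1/2}-A^*L(Ax_{n+1/2}-y_{n+1/2})\\[2pt] x_{n+1}=x_{n+1/2}-\lambda_{n+1}(\mathrm I-A^*LA)\nabla\Psi(x^\star_{n+1})\\[2pt] y_{n+1}=y_{n+1/2}-\lambda_{n+1}LA\,\nabla\Psi(x^\star_{n+1})\end{array}\right.\tag{9}$$

*satisfies $d_\Omega(x^\star_n)\to0$.*

**Remark 6 (Idea Behind Theorem 5)** In coordinates along the graph of $A$ and its orthogonal complement, $\operatorname{Fix}T_{\rm I}$ is exactly $\mathcal Z$. This is the familiar description of DRS fixed points [12, 13]. Computing it directly avoids the conjugate functions and the product-space dual problem used in [1].

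(See Appendix B for the proof.)

For Type II, let $\mathcal K=\mathbb R^m$, $g=\bigoplus_{i=1}^m g_i$ and $Ax=(A_ix)_{i=1}^m$ with $A_i\ne0$. Let $\Xi_{\rm II}z$ be the mean of the components of $z\in\mathcal X^{m+1}$. Put $h_i:=g_i\circ A_i$ for $i\le m$, $h_{m+1}:=f$, and

$$T_{\rm II}z:=\big(R_{h_i}(2\,\Xi_{\rm II}z-z^{(i)})\big)_{i=1}^{m+1}.$$

**Theorem 7 ([1, Theorem 17] with Step Sizes (4))** *Suppose that $\dim\mathcal X<\infty$ and that $\operatorname{Fix}T_{\rm II}$ is bounded. Then (3)–(4), with $T=T_{\rm II}$, $\Theta=\Psi\circ\Xi_{\rm II}$ and $\alpha\in(0,1)$, satisfies $d_\Omega(\Xi_{\rm II}Sz_n)\to0$.*

(See Appendix C for the proof.)

### 3.2 Plugging the LAL Operator into the HSDM

For $\zeta=(x,y)$, put $F(\zeta):=f(x)+g(y)$ and $B\zeta:=\sigma(Ax-y)$, where $\sigma>0$ is such that $\|B\|\le1$. The linearized augmented Lagrangian (LAL) operator [14] on $\mathcal H=\mathcal X\times\mathcal K\times\mathcal K$ is

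$$T_{\rm LAL}(\zeta,\nu):=(\zeta',\ \nu-B\zeta'),\qquad\zeta':=\operatorname{prox}_F(\zeta-B^*B\zeta+B^*\nu).$$

**Theorem 8 ([1, Theorems 21 and 19] with Step Sizes (4))** *Let $z_n=(x_n,y_n,\nu_n)$ be generated by (3)–(4) with $T=T_{\rm LAL}$.*

*(a) Suppose that $\dim\mathcal H<\infty$ and that $\operatorname{Fix}T_{\rm LAL}$ is bounded. If $\alpha\in(0,1)$ and $\Theta(x,y,\nu)=\Psi(x)$, then $d_\Omega(x_n)\to0$.*

*(b) In any dimension, suppose that $\nabla\Psi$ is strongly monotone. Let $\alpha\in(0,1]$, $\eta_1,\eta_2>0$, and*

$$\Theta(x,y,\nu)=\Psi(x)+\tfrac{\eta_1}2\|Ax-y\|^2+\tfrac{\eta_2}2\|\nu\|^2.$$

*Then $x_n$ converges strongly to the unique point of $\Omega$.*

**Remark 9 (Idea Behind Theorem 8)** In (b), inequality (8) follows from weak compactness and strong monotonicity. That (4) suffices for averaged operators in the strongly monotone case is known [15]. The case $\alpha=1$ is covered because $T_{\rm LAL}$ becomes averaged after a small change of inner product. The change is toward the seminorm customary for linearized methods (cf. [16]).

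(See Appendix D for the proof.)

### 3.3 Conditions for Boundedness

**Proposition 10** *Let $\dim(\mathcal X\times\mathcal K)<\infty$.*

*(a) If $\mathcal S_p$ is bounded and $0\in\operatorname{int}(\operatorname{dom}g-A\operatorname{dom}f)$, then $\operatorname{Fix}T_{\rm I}$ and $\operatorname{Fix}T_{\rm LAL}$ are bounded.*

*(b) Theorem 5 remains true if only $\Omega$, rather than $\operatorname{Fix}T_{\rm I}$, is assumed bounded.*

(See Appendix E for the proof.)

## 4 Applications to Hierarchical Enhancements of SVM and Lasso

### 4.1 Support Vector Machine

The problem in [1, Section 4.2] is to minimize $\frac12\|w\|^2$ over the minimizers $(w,b)$ of the hinge loss $\sum_i\max\{0,1-y_i(w^\top x_i-b)\}$. Condition (2) holds because the hinge function is finite. For separable data, $\mathcal S_p$ is unbounded, and [1] adds a ball constraint.

With (9), no such constraint is needed when both labels occur. The loss is polyhedral and nonnegative, so $\mathcal S_p$ is a nonempty polyhedron. Its image under $(w,b)\mapsto w$ is a polyhedron and has a unique point $w^\star$ of least norm. The loss at $(w^\star,b)$ is coercive in $b$. Thus $\Omega$ is nonempty and bounded, and Proposition 10(b) applies.

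### 4.2 Generalized TREX

The subproblems in [1, Section 5.2] have $f=\|\cdot\|_1$ and $Ab=(\xi^\top Xb,\,Xb)$, where $\xi$ or $-\xi$ is a nonzero column of the design matrix $X$. The function $g\in\Gamma_0(\mathbb R\times\mathbb R^N)$ is nonnegative, and its domain contains a half-space $(t_0,\infty)\times\mathbb R^N$.

The functional $b\mapsto\xi^\top Xb$ is nonzero, so $\operatorname{dom}g-\operatorname{ran}A$ is the whole space. By coercivity, $\mathcal S_p$ is nonempty and compact, and hence $\Omega\neq\varnothing$. Proposition 10(a) and Theorem 5 now give both assertions of [1, Theorem 28]: boundedness of the fixed point set and convergence. This replaces the estimates in [1, Appendix H].

## 5 Concluding Remarks

The four convergence theorems of [1, Section 3] follow from inequality (8) and a computation of fixed points. For the main theorem, the proof also removes square summability of the step sizes, and boundedness is needed only for $\Omega$. The constants in (8) come from compactness, so the argument gives no explicit rate.

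## Appendices

### A: Proof of Proposition 2

The set $C$ is compact and convex. Hence $d:=d_C$ is convex and 1-Lipschitzian, and $C_\varepsilon:=\{z\mid d(z)\le\varepsilon\}$ is compact. Let $\kappa>0$ be a Lipschitz constant of $\nabla\Theta$.

*Step 1: each $z\in C_\varepsilon$ satisfies $d(U_\lambda z)<\varepsilon$ for all small $\lambda>0$.*

Let $p=P_Cz$, so that $\|Sz-p\|\le\|z-p\|\le\varepsilon$. If $\|Sz-p\|<\varepsilon$, the claim follows by continuity in $\lambda$. Otherwise both inequalities are equalities. Then $Sz=z$ by (5), and $z\notin C$. Therefore $\langle\nabla\Theta(z),z-p\rangle\ge\Theta(z)-\Theta(p)>0$, and for small $\lambda>0$,

$$\|U_\lambda z-p\|^2=\varepsilon^2-2\lambda\langle\nabla\Theta(z),z-p\rangle+\lambda^2\|\nabla\Theta(z)\|^2<\varepsilon^2 .$$

*Step 2: the gain is uniform on $C_\varepsilon$.*

For $z\in C_\varepsilon$, the function $\lambda\mapsto d(U_\lambda z)-\varepsilon$ is convex, and it is nonpositive at $0$. Thus

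$$d(U_\lambda z)-\varepsilon\le\frac\lambda\mu\big(d(U_\mu z)-\varepsilon\big)\qquad(\mu>0,\ 0\le\lambda\le\mu).\tag{A.1}$$

So the relatively open sets $\{z\in C_\varepsilon\mid d(U_\mu z)<\varepsilon\}$, $0<\mu\le2/\kappa$, grow as $\mu$ decreases. They cover $C_\varepsilon$ by Step 1, and by compactness one of them equals $C_\varepsilon$. For this $\mu$, the maximum of $d\circ U_\mu$ on $C_\varepsilon$ is $\varepsilon-c\mu$ for some $c>0$. Now (A.1) gives

$$d(U_\lambda z)\le\varepsilon-c\lambda\qquad(z\in C_\varepsilon,\ 0\le\lambda\le\mu).\tag{A.2}$$

*Step 3: the gain extends to $\mathcal H$.*

If $d(z)>\varepsilon$, let $z'$ be the point of the segment $[P_Cz,z]$ at distance $\varepsilon$ from $P_Cz$. Then $z'\in C_\varepsilon$ and $\|z-z'\|=d(z)-\varepsilon$. For $0\le\lambda\le\mu$, the operator $U_\lambda$ is nonexpansive by Fact 1(c), so

$$d(U_\lambda z)\le\|z-z'\|+d(U_\lambda z')\le d(z)-c\lambda .$$

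Together with (A.2), this is (8).

From some index on, $\lambda_{n+1}\le\mu$. Each later step from outside $C_\varepsilon$ lowers $d$ by at least $c\lambda_{n+1}$. Since $\sum\lambda_n=\infty$, the sequence enters $C_\varepsilon$, and by (A.2) it stays there. As $\varepsilon$ is arbitrary, $d(z_n)\to0$. ∎

### B: Proof of Theorem 5

The graph of $A$ has orthogonal complement $\{(A^*u,-u)\mid u\in\mathcal K\}$. So each point of $\mathcal X\times\mathcal K$ is uniquely of the form

$$(x,y)=J(p,u):=(p+A^*u,\ Ap-u).$$

Solving gives $u=L(Ax-y)$ and $p=x-A^*L(Ax-y)=:\Xi(x,y)$. In these coordinates,

$$T_{\rm I}J(p,u)=\big(R_f(p-A^*u),\ R_g(Ap+u)\big).$$

Thus $T_{\rm I}$ is the orthogonal reflection $J(p,u)\mapsto J(p,-u)$ followed by $R_f\times R_g$, and it is nonexpansive. By Fact 1(a),

$$J(p,u)\in\operatorname{Fix}T_{\rm I}\iff\left\{\begin{array}{l}\operatorname{prox}_f(p-A^*u)=p\\ \operatorname{prox}_g(Ap+u)=Ap\end{array}\right\}\iff(p,u)\in\mathcal Z.\tag{A.3}$$

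By (6), $\Xi(\operatorname{Fix}T_{\rm I})=\mathcal S_p$. Since $\Xi^*w=((\mathrm I-A^*LA)w,\ LAw)$, iteration (9) is (3) with $\Theta=\Psi\circ\Xi$, $z_n=(x_n,y_n)$ and $x^\star_{n+1}=\Xi Sz_n$. Corollary 4 completes the proof. ∎

### C: Proof of Theorem 7

Write $z=(x-w_i)_{i=1}^{m+1}$ with $x=\Xi_{\rm II}z$ and $\sum_iw_i=0$. Then $T_{\rm II}z=(R_{h_i}(x+w_i))_i$. As in Appendix B, $T_{\rm II}$ is nonexpansive, and $z$ is fixed exactly when $w_i\in\partial h_i(x)$ for all $i$. In that case, adding the subgradient inequalities gives $x\in\mathcal S_p$.

Conversely, if $(x,u)\in\mathcal Z$, then $w_i=A_i^*u_i$ for $i\le m$ and $w_{m+1}=-A^*u$ define a fixed point with mean $x$. By (6), $\Xi_{\rm II}(\operatorname{Fix}T_{\rm II})=\mathcal S_p$, and Corollary 4 applies. ∎

### D: Proof of Theorem 8

By Fact 1(a), $(\zeta,\nu)$ is fixed exactly when $B\zeta=0$ and $B^*\nu\in\partial F(\zeta)$. Hence

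$$\operatorname{Fix}T_{\rm LAL}=\{(x,Ax,-u/\sigma)\mid(x,u)\in\mathcal Z\}.\tag{A.4}$$

Let $(a,b)$ be the difference of two points $(\zeta,\nu)$, and let $(a',b')$ be the difference of their images under $T_{\rm LAL}$. Then $b'=b-Ba'$. Firm nonexpansiveness of $\operatorname{prox}_F$ gives

$$\langle Ba',b\rangle\ge\|a'\|^2-\langle a',a\rangle+\langle Ba',Ba\rangle.$$

Put $q:=\|a-a'\|^2-\|B(a-a')\|^2\ge0$. Expanding $\|b'\|^2$ yields the estimate of [14]:

$$\|a'\|^2+\|b'\|^2\le\|a\|^2+\|b\|^2-q-\|Ba\|^2.\tag{A.5}$$

**(a)** By (A.5), $T_{\rm LAL}$ is nonexpansive. By (A.4) and (6), Corollary 4 applies with $\Xi(x,y,\nu)=x$.

**(b)** The map $(x,y,\nu)\mapsto(x,Ax-y,\nu)$ is a bounded linear involution. Hence $G:=\nabla\Theta$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian for some $\eta,\kappa>0$. Let $p$ be the unique minimizer of $\Theta$ on $\operatorname{Fix}T_{\rm LAL}$. By (A.4) and (7), its first component is the unique point of $\Omega$. It remains to show that $z_n\to p$.

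*Change of inner product.* Fix $0<\theta<\min\{1/2,\eta/\kappa\}$ and use the equivalent Hilbert norm

$$\|(a,b)\|_\theta^2:=\|a\|^2+\|b\|^2-\theta\|Ba\|^2.$$

By (A.5),

$$\|(a,b)\|_\theta^2-\|(a',b')\|_\theta^2\ \ge\ q+(1-\theta)\|Ba\|^2+\theta\|Ba'\|^2\ \ge\ \tfrac\theta3\|(a-a',b-b')\|_\theta^2 .$$

The last step uses $\|a-a'\|^2+\|b-b'\|^2\le q+2\|Ba\|^2+3\|Ba'\|^2$. In the new inner product, the following hold.

- $T_{\rm LAL}$ is nonexpansive and satisfies (5) with $\rho=\theta/3$. By convexity, so does $S$ for every $\alpha\in(0,1]$.
- $G$ is Lipschitzian and strongly monotone with constant $\eta':=\eta-\theta\kappa>0$. Expanding the square shows that $\mathrm I-\lambda G$, and hence $U_\lambda$, is nonexpansive for small $\lambda\ge0$.
- $\langle Gp,w-p\rangle_\theta=\langle Gp,w-p\rangle\ge0$ for $w\in\operatorname{Fix}S$, because $B\zeta=0$ at every fixed point.

We work in this inner product from now on and drop the subscript.

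*Trapping.* Fix $\varepsilon>0$. We claim that (A.2) holds for $C=\{p\}$ and some $c,\mu>0$. If not, there are points $s_k$ with $\|s_k-p\|\le\varepsilon$ and numbers $t_k\in(0,1/k]$ such that $w_k:=Ss_k$ satisfies

$$\|w_k-t_kGw_k-p\|>\varepsilon-t_k/k .$$

Here $\|w_k-p\|\le\varepsilon$, so $(Gw_k)$ is bounded and $\|w_k-p\|\to\varepsilon$. Squaring and dividing by $t_k$ gives $\limsup_k\langle Gw_k,w_k-p\rangle\le0$.

By (5), $s_k-Ss_k\to0$. The demiclosedness principle [11, Chapter 4] says that every weak cluster point of such a sequence is fixed by the nonexpansive operator $S$. Along a subsequence, therefore, $w_k\rightharpoonup w\in\operatorname{Fix}S$, and

$$\langle Gw_k,w_k-p\rangle\ge\eta'\|w_k-p\|^2+\langle Gp,w_k-p\rangle\ \longrightarrow\ \eta'\varepsilon^2+\langle Gp,w-p\rangle>0 .$$

This contradiction proves the claim. Decrease $\mu$ so that $U_\lambda$ is nonexpansive for $0\le\lambda\le\mu$. Step 3 of Appendix A, which does not use the dimension, now gives $\|z_n-p\|\to0$. ∎

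### E: Proof of Proposition 10

The convex function $v$ in (7) has domain $\operatorname{dom}g-A\operatorname{dom}f$. Let $E$ be the span of this set. By (2), $0$ is interior to the domain relative to $E$. In finite dimensions, a convex function that is finite at an interior point of its domain has a nonempty bounded subdifferential there [17, Theorems 7.2 and 23.4]. Applying this to $v|_E$ gives $\partial v(0)=\Lambda+E^\perp$ with $\Lambda$ bounded.

**(a)** Here $E=\mathcal K$, so $\mathcal Z$ is bounded by (7). Both fixed point sets are linear images of $\mathcal Z$, by (A.3) and (A.4).

**(b)** The subspace $W:=\{(x,y)\mid Ax-y\in E\}$ contains $\operatorname{dom}F$ and the graph of $A$, so $T_{\rm I}W\subset W$. Also $W^\perp=J(\{0\}\times E^\perp)$.

Let $e\in W^\perp$. Then $\Xi e=0$, the reflection of Appendix B sends $e$ to $-e$, and $\operatorname{prox}_F(\cdot-e)=\operatorname{prox}_F$. It follows that $\operatorname{ran}\Xi^*\subset W$ and

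$$T_{\rm I}(z+e)=T_{\rm I}z+e,\qquad U_\lambda(z+e)=U_\lambda z+e .$$

So replacing $z_0$ by $P_Wz_0$ keeps the iteration in $W$ and changes no $x_n^\star$. Moreover, $\Xi(W\cap\operatorname{Fix}T_{\rm I})=\mathcal S_p$. By (A.3) and (7),

$$W\cap\operatorname{Fix}T_{\rm I}\cap\Xi^{-1}(\Omega)=W\cap\big(J(\Omega\times\Lambda)+W^\perp\big)=P_WJ(\Omega\times\Lambda),$$

which is bounded. Apply Corollary 4 with $\mathcal H=W$. ∎
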